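\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\J}{\mathcal{J}}
\newcommand{\pJ}{\hat{\mathcal{J}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Stack}{\textsc{Stack}}
\newcommand{\Golden}{\textsc{Golden}}
\newcommand{\Repair}{\textsc{Repair}}
\newcommand{\RH}{\textsc{RareHedge}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Randomized Learning-Augmented Packet Scheduling with Deadlines:\\
The Optimal Trade-off near Perfect Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A packet scheduler with a forecast of its input should be nearly optimal when the forecast is correct (consistency) and competitive when it is wrong (robustness). We determine the best trade-off for randomized algorithms as the consistency approaches $1$. For arbitrary weights and deadlines, and against an oblivious adversary, the best robustness of a $(1+\varepsilon)$-consistent algorithm is $2-(4+o(1))\sqrt{\varepsilon}$ as $\varepsilon\to0$. Deterministic algorithms are known to be limited to $2/(1+\varepsilon)\approx2-2\varepsilon$, so randomization makes the cost of improved robustness quadratically smaller.
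\end{abstract}

\section{Introduction}

An overloaded network switch must decide which packets to forward and which to let expire. In the standard model, packets with weights and deadlines arrive online, one packet can be sent per time slot, and the goal is to maximize the total weight sent. The best deterministic competitive ratio is the golden ratio $\phi\approx1.618$~\cite{Hajek,VCJS}.

Traffic can often be forecast. Liang, Stein, and Wei~\cite{LSW} therefore proposed giving the scheduler a prediction of the entire input. Their algorithm is optimal when the prediction is correct, and with its best parameters it is $(2+\phi)$-competitive regardless of the prediction. They also showed that a deterministic algorithm with ratio $1+\varepsilon$ on correct predictions cannot have a worst-case ratio below $2/(1+\varepsilon)$.

This bound says that safety has a linear price: to bring the worst-case ratio down to $2-\kappa$, a deterministic algorithm must give up a fraction $\kappa/2$ of the optimum on some correct prediction. In this paper we show that for randomized algorithms and small $\kappa$ the price is $(1+o(1))\kappa^2/16$.

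\subsection{Our results}

Let $R(\varepsilon)$ be the infimum of the robustness over all $(1+\varepsilon)$-consistent randomized algorithms, against an oblivious adversary.

\noindent\textbf{The optimal trade-off near perfect consistency.}
For all sufficiently small $\varepsilon>0$, we prove
\[
2-4\sqrt\varepsilon\ \le\ \frac{2(1+\varepsilon)}{(1+\sqrt\varepsilon)^2}\ \le\ R(\varepsilon)\ \le\ 2-4\sqrt\varepsilon+O(\varepsilon^{4/7}).
\]
The upper bound (Theorem~\ref{thm:main}) is our main result, and it makes no assumption on weights or deadlines. The lower bound (Theorem~\ref{thm:lower}) needs only two time slots. Thus, up to lower-order terms, arbitrary instances are no harder than instances with three packets.

\noindent\textbf{Taking over a partly executed schedule.}
When the prediction fails, the algorithm may still hold packets that the optimum has already sent. We give a deterministic $\phi$-competitive algorithm whose guarantee has an extra term for such packets (Lemma~\ref{lem:golden}). Its analysis takes about a page. As a special case, it gives a short proof of the known upper bound of Vesel\'y, Chrobak, Je\.z, and Sgall~\cite{VCJS}.

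\noindent\textbf{Scope.}
The upper bound is asymptotic, and we have not optimized its error term. It concerns consistency and robustness only. We do not bound the ratio as a function of a prediction error.

\subsection{Technical overview}

Following the predicted optimum can lose a factor of $2$ in two basic ways.

In the first, the prediction has an urgent packet of small weight $x$ and a packet of weight $1$ that can wait one slot. We send the urgent packet, and a second packet of weight $1$ arrives unexpectedly. To reach ratio $2-\kappa$, we should send the heavy packet early with probability about $\kappa/2-x$. On the predicted input this costs $x(\kappa/2-x)\le\kappa^2/16$.

In the second, the urgent packet has weight $1-x$. We drop it to make room for a second packet of weight $1$, which is predicted but never arrives. Here we should send the urgent packet with probability about $(\kappa-x)/2$. This costs at most $\kappa^2/8$, out of a predicted optimum of $2$. Both examples suggest $\varepsilon=\kappa^2/16$.

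On a general instance, one set of random changes, which we call \emph{hedges}, must protect against every time at which the prediction can fail and every continuation. We assign at most one hedge to each packet of the predicted optimum. An alternating-path argument shows that these hedges cover almost everything that the adversary can exploit. Hedges are rare, so collisions between them have only a lower-order effect. To obtain the constant $16$, we use hedges of the second kind only on slots whose cost can be shared with later slots.

Once the prediction fails, we usually run a simple $2$-competitive procedure, for which the benefit of the hedges can be tracked almost exactly. With a small probability we run the $\phi$-competitive algorithm instead. Its advantage pays for every situation that does not resemble the two examples.

\subsection{Related works}

\noindent\textbf{Online packet scheduling with deadlines.}
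The problem is due to Hajek~\cite{Hajek} and Kesselman et al.~\cite{Kesselman}. Without predictions, the best published randomized bounds that we know of are $e/(e-1)$ from above~\cite{Chin} and $5/4$ from below~\cite{ChinFung}. Our $\phi$-competitive algorithm trades the weight of a packet against its value in a provisional schedule, as in~\cite{EW,VCJS}. Crediting leftover packets at rate $1/\phi$ comes from the potential function of~\cite{VCJS}. Our simple procedure is the standard greedy algorithm for matching with free disposal; see~\cite{Feldman,RVR}.

\noindent\textbf{Learning-augmented algorithms.}
Consistency and robustness were popularized by~\cite{LV,PSK}. Tight trade-offs are known for, among other problems, ski rental~\cite{WZ}, two-stage matching~\cite{JinMa}, and deterministic non-clairvoyant scheduling~\cite{BP}. For the $k$-server problem, Chen et al.~\cite{Chen} found a similar gap, tight up to constant factors, between a deterministic gain of order $\varepsilon$ and a randomized gain of order $\sqrt\varepsilon$. Hsieh and Liang~\cite{HL} study FIFO buffers with predictions, allowing an additive constant in the robustness. The work closest to ours is~\cite{LSW}, whose prediction model and lower-bound instance we use.

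\section{Preliminaries}\label{sec:prelim}

An instance $\J$ is a finite set of packets. Packet $j$ has a release time $r_j$, a deadline $d_j$, and a weight $w_j>0$. It is revealed at the start of slot $r_j$ and is \emph{available} at the slots $s$ with $r_j\le s\le d_j$. (In~\cite{LSW} the last such slot is called $d_j-1$.) A schedule sends packets in distinct slots at which they are available. We write $w(\cdot)$ for total weight and $\OPT(\J)$ for the largest weight of a schedule.

For a set $Q$ of packets, let $f_s(Q)$ be the largest weight of a subset that can meet its deadlines in the slots $s,s+1,\dots$, ignoring release times. These subsets are the independent sets of a matroid, so $f_s$ is monotone and submodular.

\noindent\textbf{Performance metrics.}
The algorithm receives a predicted instance $\pJ$ before slot $1$. Let $\ALG$ be the weight that it sends. It is \emph{$\alpha$-consistent} if $\alpha\,\E[\ALG]\ge\OPT(\J)$ whenever $\J=\pJ$. It is \emph{$\beta$-robust} if $\beta\,\E[\ALG]\ge\OPT(\J)$ for all $\J$ and $\pJ$. Both instances are fixed before the algorithm tosses its coins, and no additive constant is allowed.

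\noindent\textbf{The predicted schedule.}
Fix an optimal schedule $\hat S$ for $\pJ$. Let $o_s$ be its packet in slot $s$ and let $a_s$ be the weight of that packet, with $a_s=0$ for an idle slot. We choose $\hat S$ so that $(a_1,a_2,\dots)$ is lexicographically largest. The packet $o_s$ is \emph{planned}, and $s$ is its \emph{home}. The other packets of $\pJ$ are \emph{rejected}. For a set $I$ of slots, let $a(I)=\sum_{s\in I}a_s$.

\begin{lemma}\label{lem:exchange}
\textup{(a)} If a rejected packet $p$ is available at $s_0$, and $o_{s_i}$ is available at $s_{i+1}$ for $0\le i<k$, then $w_p\le a_{s_k}$.
\textup{(b)} If $o_s$ is available at $s'<s$ and $a_{s'}<a_s$, then $o_{s'}$ exists and its deadline is before $s$.
\end{lemma}
\begin{proof}
For (a), shorten the sequence until its slots are distinct. Put $p$ in $s_0$, move each $o_{s_i}$ to $s_{i+1}$, and drop $o_{s_k}$. This cannot increase the weight. If (b) failed, exchanging the contents of $s$ and $s'$ would give a lexicographically larger optimal schedule.
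\end{proof}

\noindent\textbf{When the prediction fails.}
Suppose that $\J\ne\pJ$, and let $t$ be the first slot whose arrivals differ. Let $N$ be the set of planned packets released before $t$, and let $W=w(N)$. Let $B\subseteq N$ contain those whose home is at least $t$. The packets of $\J\setminus N$ are \emph{free}. Put $b_s=a_s$ if $o_s\in N$, and $b_s=0$ otherwise. In particular, $b_s=a_s$ for $s<t$.

For the analysis, fix an optimal schedule $X$ for $\J$. Let $z_s$ be the weight of the free packet that $X$ sends in slot $s$, or $0$ if there is none. Define
\[
\delta_s=(b_s-z_s)^+,\qquad \Delta=w(N\setminus X)+\sum_s\delta_s,\qquad Y=\sum_{s\ge t}(z_s-b_s)^+ .
\]
A free packet released before $t$ is rejected, so $z_s\le b_s$ for $s<t$ by Lemma~\ref{lem:exchange}(a). Hence
\begin{equation}\label{eq:opt}
\OPT(\J)=W-w(N\setminus X)+\sum_s z_s=2W-\Delta+Y .
\end{equation}

\section{Algorithms}\label{sec:alg}

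\paragraph{Warm up: two ways to continue after the prediction fails.}
Suppose that we followed $\hat S$ before slot $t$. The procedure \Stack{} keeps a stack of packets for each slot $s\ge t$. Initially this stack contains $o_s$ if $o_s\in B$, and is empty otherwise. Its \emph{level} is the weight of its top packet, or $0$ if it is empty.

Each free packet $p$ with $d_p\ge t$ is handled at time $\max(r_p,t)$. Among the slots $s\ge t$ at which $p$ is available, we take one with the lowest level. If $w_p$ exceeds this level, we push $p$ onto that stack. The resulting increase of the level is the \emph{gain} $\gamma_p$. Packets that are never pushed have gain $0$. In each slot, \Stack{} sends the top packet of that slot's stack.

Let $\ell_s$ be the final level of slot $s$, and let $G=\sum_p\gamma_p=\sum_{s\ge t}(\ell_s-b_s)$. The total weight sent is $W+G$. If $X$ sends a free packet $p$ in slot $s\ge t$, then $w_p\le\gamma_p+\ell_s$. Therefore $(z_s-b_s)^+\le\gamma_p+(\ell_s-b_s)$, and summing gives
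\begin{equation}\label{eq:stack}
Y\le2G,\qquad\text{so that}\qquad 2(W+G)-\OPT(\J)=\Delta+(2G-Y)\ge0 .
\end{equation}
Thus \Stack{} guarantees ratio $2$. The second procedure, \Golden, is described and analyzed in Appendix~\ref{app:golden}.

\begin{lemma}\label{lem:golden}
Suppose that an instance starts at slot $t$, and that a given set $B$ of its initial packets can be scheduled in the slots $s\ge t$. The deterministic online algorithm \Golden{} sends a weight $F$ such that
\[
\phi F\ \ge\ w(Z)+w(B\setminus Z)/\phi\qquad\text{for every schedule $Z$ of the instance.}
\]
\end{lemma}

\subsection{Description of the algorithm}

Our algorithm, \RH, has a sufficiently small parameter $\kappa>0$. Put
\[
K=\lfloor\kappa^{-1/7}\rfloor,\qquad \eta=1/K .
\]
Then $\kappa\le\eta^7$ and $\log(1/\kappa)=O(K)$. All constants hidden by $O(\cdot)$ are absolute.

\noindent\textbf{Selected slots.}
A slot $s$ is \emph{contested} if a rejected packet of weight more than $(1-\kappa)a_s$ is available at $s$. Let $Q_s$ be the set of planned packets whose homes are contested and at most $s$, and let $\Phi_s=f_{s+1}(Q_s)$. A contested slot $s$ is \emph{selected} if $\Phi_s-\Phi_{s-1}\ge(1-\eta)a_s$.

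\noindent\textbf{Hedges.}
A \emph{hedge} for a planned packet $j$ with home $s_0$ is one of the following changes to $\hat S$. Each has a \emph{cost} $x\ge0$.
\begin{itemize}
\item A \emph{swap} sends a rejected packet $p$, available at $s_0$, in place of $j$. Its cost is $x=w_j-w_p$. We require that $s_0$ is selected and $x<\kappa w_j$.
\item A \emph{single advance} sends $j$ in a slot $s_1$ with $r_j\le s_1<s_0$. Its cost is $x=a_{s_1}$. We require $2x<\kappa w_j$.
\item A \emph{double advance} uses slots $s_2<r_j\le s_1<s_0$, where $o_{s_1}$ is available at $s_2$. It sends $o_{s_1}$ in $s_2$ and $j$ in $s_1$. Its cost is $x=a_{s_2}$. We require
\[
2x<\kappa w_j,\qquad \kappa^2w_j\le a_{s_1}\le\kappa w_j,\qquad x\le(1-2\eta)a_{s_1}.
\]
\end{itemize}
The hedge has \emph{owner} $j$, \emph{size} $w_j$, and \emph{class} $\lfloor\log_2w_j\rfloor$. Its \emph{probability} is
\[
q=\frac{\kappa w_j-x}{2w_j}\quad\text{for a swap},\qquad
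q=\frac{\kappa w_j-2x}{2w_j}\quad\text{for an advance}.
\]
In particular, $q\le\kappa$. Every advance has $a_{s_1}\le\kappa w_j$. By Lemma~\ref{lem:exchange}(a), a packet with a contested home therefore has no advance.

The \emph{resources} of a hedge are the packets that it sends and the slots in which it sends them. A swap \emph{borrows} its rejected packet, and an advance borrows its slots. We go through the planned packets in order of release time. For each, we choose a cheapest hedge, if there is one, such that every resource it borrows is used by fewer than $K$ previously chosen hedges of the same class. From now on, ``hedge'' means a chosen hedge unless we say otherwise. Then
\begin{equation}\label{eq:load}
\text{each resource is used by at most $K+1$ hedges of each class.}
\end{equation}
Indeed, a slot is used only by its borrowers and at most one swap. A planned packet is used only by its own hedge and by double advances that borrow its home.

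Each hedge \emph{fires} independently with its probability. Order the hedges by decreasing size, with a fixed tie-breaking rule. A fired hedge is \emph{executed} if no earlier fired hedge in this order shares a resource with it.

\begin{algorithm}[H]
\caption{\RH}
\begin{algorithmic}[1]
\STATE Compute $\hat S$, choose the hedges, and sample the executed hedges.
\FOR{each slot $s$ up to which all arrivals agree with $\pJ$}
\STATE If an executed hedge sends a packet in $s$, send that packet.
\STATE Otherwise send $o_s$, if it exists and has not been sent.
\ENDFOR
\STATE From the first slot $t$ at which the arrivals disagree, do one of the following.
\STATE \quad With probability $\eta^3$, run \Golden{} as if $\hat S$ had been followed, skipping packets already sent.
\STATE \quad With probability $1-\eta^3$, run \Repair.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The procedure \Repair.}
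A hedge, whether executed or not, is \emph{started} if one of its slots is before $t$. It is \emph{complete} if all its slots are before $t$. A started hedge that is not complete is a double advance with $s_2<t\le s_1$. The \emph{stake} of a started hedge $g$ is its owner if $g$ is complete, and $o_{s_1}$ otherwise. The stake belongs to $N$, and we write $v_g$ for its weight.

An executed swap leaves its stake unsent. An executed advance leaves the home of its stake empty. Accordingly, we define two kinds of suitable items.
\begin{itemize}
\item A slot $s\ge t$ is \emph{suitable} for a started swap $g$ if the stake is available at $s$ and $\ell_s\le\eta v_g$.
\item A free packet $p$ is \emph{suitable} for a started advance $g$ if the home of the stake is at least $t$, packet $p$ is available there, $w_p\ge(1-\eta)v_g$, and $\gamma_p\le\eta v_g$.
\end{itemize}
\Repair{} simulates \Stack{} as if $\hat S$ had been followed, so levels, gains, and suitability are not random. It ranks the started hedges by decreasing $v_g$, with a fixed tie-breaking rule. A free packet is offered as soon as \Stack{} has handled it. A slot is offered once its arrivals have been handled. Each offered item is \emph{granted} to the highest-ranked fired hedge for which it is suitable and which has no grant yet, if such a hedge exists.

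\Repair{} transmits from its own copy of the stacks. A packet granted to an executed advance is removed from its stack, if it has one, and replaces the stake in the stack of the stake's home. In a slot granted to an executed swap, \Repair{} sends the stake of that swap. In any other slot, it sends the heaviest unsent packet of the slot's stack.

\subsection{Analysis of the algorithm}

We first prove consistency (Lemma~\ref{lem:cons}). We then bound the two branches (Lemmas~\ref{lem:branch} and~\ref{lem:repair}) and show that there are enough hedges (Lemma~\ref{lem:cover}). Together these give robustness (Lemma~\ref{lem:robust}).

\begin{lemma}\label{lem:cons}
If $\J=\pJ$, then $\E[\ALG]\ge\bigl(1-(1+O(\eta))\kappa^2/16\bigr)\OPT(\J)$.
\end{lemma}
\begin{proof}
An executed hedge loses at most its cost. For a swap, $qx\le\kappa^2w_j/8$. For an advance, $qx\le\kappa^2w_j/16$. Partition the slots into the selected slots $S$, the homes $H$ of owners of advances, and the remaining slots $L$. The expected loss is at most $(2a(S)+a(H))\kappa^2/16$. It suffices to prove $a(S)\le a(L)+O(\eta)\OPT(\J)$.

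Suppose that $\Phi_{s-1}>\Phi_s$. A schedule attaining $f_s(Q_{s-1})$ then sends in slot $s$ a packet $o_{s'}$ of weight at least $\Phi_{s-1}-\Phi_s$, where $s'<s$ is contested. Lemma~\ref{lem:exchange}(a) gives $(1-\kappa)a_{s'}\le a_s$. If $s\in H$, we can extend the sequence $s',s$ by the slot $s_1$ of the advance of $o_s$, which gives $(1-\kappa)a_{s'}\le\kappa a_s$.

The sequence $\Phi$ starts and ends at $0$, so its total increase equals its total decrease. Thus
\[
(1-\eta)\,a(S)\le\frac{a(L)+\kappa\,a(H)}{1-\kappa},
\]
which proves the claim.
\end{proof}

Now let $\J\ne\pJ$. A packet of weight $v$ can be the stake only of its own hedge and of double advances that borrow its home. The latter have sizes in $[v,v/\kappa^2]$, a range that meets $O(K)$ classes. By~\eqref{eq:load},
\begin{equation}\label{eq:stake}
\text{each packet is the stake of $O(K^2)$ hedges,}\qquad\text{and}\qquad\sum_{g\text{ started}}v_g=O(K^2)W .
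\end{equation}

Call a set $D\subseteq B$ \emph{movable} if its packets can be placed in distinct slots $s\ge t$, each $j\in D$ in a slot at which it is available and $b_s\le\kappa w_j$. Let $\mu$ be the largest weight of a movable set, and put
\[
\Lambda=\Delta+G+\mu .
\]
Informally, $\Lambda$ measures how far the input is from the two examples in the overview.

\begin{lemma}\label{lem:branch}
$2\,\E[\ALG\mid\Golden]-\OPT(\J)\ \ge\ (Y+\mu)/20-\Delta-O(K^2\kappa)W$.
\end{lemma}
\begin{proof}
Let $Z$ consist of the free packets that $X$ sends in the slots $s\ge t$. Its weight is at least $w(B)-\Delta+Y$, so Lemma~\ref{lem:golden} gives $\phi(F-w(B))\ge Y-\Delta$.

Next, insert a heaviest movable set into $Z$. The packets that it displaces weigh at most $\kappa\mu+Y$. Applying Lemma~\ref{lem:golden} to the new schedule gives
\[
\phi(F-w(B))\ge(1-1/\phi-\kappa)\mu-\Delta\ge\mu/3-\Delta .
\]
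Without hedges, the algorithm would send $W-w(B)+F$. By~\eqref{eq:opt},
\begin{align*}
2(W-w(B)+F)-\OPT(\J)&=2(F-w(B))+\Delta-Y\\
&\ge(2/\phi-1)\max(Y,\mu/3)-\Delta\ \ge\ (Y+\mu)/20-\Delta .
\end{align*}
The actual run sends all these packets, except for at most one per executed started hedge $g$, and that packet weighs at most $v_g$. By~\eqref{eq:stake}, the expected loss is $O(K^2\kappa)W$.
\end{proof}

The schedule $X$ suggests an item for each started hedge. For a swap, this is the slot in which $X$ sends the stake. For an advance, it is the packet that $X$ sends at the home of the stake. If this item exists and is suitable, we call it the \emph{witness} of the hedge. A hedge is \emph{good} if it is complete and has a witness. Let
\[
V=\sum_{g\text{ good}}q_gv_g ,
\]
where $q_g$ is the probability of $g$. Note that $V\le\kappa W$. The next two lemmas are proved in Appendices~\ref{app:repair} and~\ref{app:cover}.

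\begin{lemma}\label{lem:repair}
$\E[\ALG\mid\Repair]\ \ge\ W+G+V-O(\eta\kappa)W-O(\eta^4)\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:cover}
$\Delta+2V\ \ge\ \kappa W-O(\eta\kappa)W-O(\eta^4)\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:robust}
\RH{} is $(2-\kappa+O(\eta\kappa))$-robust.
\end{lemma}
\begin{proof}
The case $\J=\pJ$ follows from Lemma~\ref{lem:cons}. Otherwise, combine~\eqref{eq:stack} with Lemmas~\ref{lem:branch} and~\ref{lem:repair}. Up to an error of $O(\eta\kappa)W+O(\eta^4)\Lambda$, the quantity $2\,\E[\ALG]-\OPT(\J)$ is at least
\[
(1-\eta^3)(\Delta+2V+2G-Y)+\eta^3\Bigl(\frac{Y+\mu}{20}-\Delta\Bigr)
\ \ge\ (1-3\eta^3)(\Delta+2V)+\frac{\eta^3}{20}\Lambda ,
\]
where we used $2G\ge Y$. Now apply Lemma~\ref{lem:cover}. For small $\kappa$, half of the last term absorbs all errors of the form $O(\eta^4)\Lambda$. The other half is at least $\kappa G$. Therefore
\[
2\,\E[\ALG]-\OPT(\J)\ \ge\ (1-O(\eta))\,\kappa\,(W+G)\ \ge\ (1-O(\eta))\,\frac\kappa2\,\OPT(\J),
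\]
by~\eqref{eq:stack}. The ratio is thus at most $2/(1+(1-O(\eta))\kappa/2)=2-\kappa+O(\eta\kappa)$.
\end{proof}

This yields our main result.

\begin{theorem}\label{thm:main}
For every sufficiently small $\varepsilon>0$, there is a randomized algorithm for packet scheduling with arbitrary weights and deadlines that, against an oblivious adversary, is $(1+\varepsilon)$-consistent and $\bigl(2-4\sqrt\varepsilon+O(\varepsilon^{4/7})\bigr)$-robust.
\end{theorem}
\begin{proof}
Take $\kappa=4\sqrt\varepsilon\,(1-C\varepsilon^{1/14})$. Since $\kappa\le4\sqrt\varepsilon$, we have $\eta=O(\varepsilon^{1/14})$ with a constant independent of $C$. For a large enough constant $C$, Lemma~\ref{lem:cons} gives consistency $1+\varepsilon$. Lemma~\ref{lem:robust} gives the robustness.
\end{proof}

\section{Lower bound}\label{sec:lower}

The constant $4$ cannot be improved. We use the two-slot instance of~\cite{LSW}, with the light weight tuned for randomized algorithms. The proof is in Appendix~\ref{app:lower}.

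\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<1$. If a randomized algorithm is $(1+\varepsilon)$-consistent and $\beta$-robust, then
\[
\beta\ \ge\ \frac{2(1+\varepsilon)}{(1+\sqrt\varepsilon)^2}\ =\ 2-\frac{4\sqrt\varepsilon}{(1+\sqrt\varepsilon)^2}.
\]
\end{theorem}

\section{Summary and open problems}

We have shown that the best robustness of a $(1+\varepsilon)$-consistent randomized packet scheduler, against an oblivious adversary, is $2-(4+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$.

Several questions remain. With $\alpha=1+\varepsilon$, the bound of Theorem~\ref{thm:lower} is an arc of the curve $(2/\alpha-1)^2+(2/\beta-1)^2=1$. Is this bound exactly attainable on some interval of $\varepsilon$? Can our trade-off be combined with a guarantee that degrades smoothly with the prediction error? Finally, our analysis of grants relies on the input being independent of the coins. The best constant against an adaptive adversary is open.

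\appendix

\section{Missing proofs in Section~\ref{sec:alg}}

\subsection{The algorithm \Golden{} and the proof of Lemma~\ref{lem:golden}}\label{app:golden}

Put $\psi=1/\phi$, so that $1+\psi=\phi$.

\noindent\textbf{Three matroid facts.}
Fix a slot $s$ and a set $Q$ of packets with deadlines at least $s$. A \emph{circuit} is a minimal set that cannot be scheduled in the slots $s+1,s+2,\dots$. The \emph{value} of a circuit is its smallest weight. Let $\omega_s(Q)$ be the largest value of a circuit in $Q$. Maxima over empty sets are $0$.

The greedy algorithm for matroids gives $f_{s+1}(Q)=\int_0^\infty\operatorname{rank}\{j\in Q:w_j\ge\theta\}\,d\theta$. This has three consequences.
\begin{itemize}
\item[(i)] For $j\in Q$, the quantity $w_j-(f_{s+1}(Q)-f_{s+1}(Q-j))$ is the largest value of a circuit in $Q$ that contains $j$. Indeed, deleting $j$ preserves the rank exactly when $j$ lies in a circuit.
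\item[(ii)] $f_s(Q)=f_{s+1}(Q)+\omega_s(Q)$. This follows from (i) by maximizing over the packet sent in slot $s$.
\item[(iii)] Lowering some weights from above $\omega_s(Q)$ to $\omega_s(Q)$ decreases $f_{s+1}(Q)$ by the total amount removed. Indeed, the packets heavier than $\omega_s(Q)$ form an independent set.
\end{itemize}

\noindent\textbf{The algorithm.}
Order the packets with $B$ first and the others by arrival. Let $P_s$ be the set of unsent packets available at $s$. Write $P_s^{<j}$ for its packets that precede $j$, and $P_s^{\le j}$ for these together with $j$. For $j\in P_s$, define
\[
m_s(j)=f_{s+1}(P_s^{\le j})-f_{s+1}(P_s^{<j}).
\]
The algorithm also remembers each sent packet until its deadline, with a weight that may decrease over time. Let $U_s$ consist of $P_s$ and the remembered packets. Put
\[
\omega_s=\omega_s(P_s),\qquad \Omega_s=\omega_s(U_s)\ge\omega_s,\qquad \sigma_s=\max_{j\in P_s}\bigl(w_j-\psi\,m_s(j)\bigr).
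\]
In slot $s$, \Golden{} acts as follows.
\begin{enumerate}
\item If $\sigma_s>\Omega_s$, it sends a packet $p$ that attains $\sigma_s$.
\item Otherwise, if $\omega_s>0$, it sends the first packet $p$ with $\omega_s(P_s^{\le p})=\omega_s$.
\item Otherwise, it is idle.
\end{enumerate}
It then caps the remembered weight of every sent packet, including $p$, at $\Omega_s$.

Write $m_s=m_s(p)$, with $m_s=0$ in an idle slot. In case~2, a circuit of value $\omega_s$ in $P_s^{\le p}$ must contain $p$. Hence (i) gives $w_p=\omega_s+m_s$ in that case.

\begin{proof}[Proof of Lemma~\ref{lem:golden}]
We assign values to the packets and slots that bound every schedule, and show that their sum is at most $\phi F$.

\emph{Unsent packets.}
For $j\in P_s$, let $\bar m_s(j)=f_s(P_s^{\le j})-f_s(P_s^{<j})$. By (ii),
\[
\bar m_s(j)-m_s(j)=\omega_s(P_s^{\le j})-\omega_s(P_s^{<j})\ge0 ,
\]
and these differences sum to $\omega_s$ over $j\in P_s$. Let $c_j$ be the sum of $\bar m_s(j)-m_s(j)$ over all $s$ with $j\in P_s$, plus $m_{s}(j)$ for the slot $s$ in which $j$ is sent, if there is one. Then
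\begin{equation}\label{eq:c}
\sum_jc_j=\sum_s(\omega_s+m_s).
\end{equation}
If $j\in P_s\cap P_{s+1}$, then $\bar m_{s+1}(j)\ge m_s(j)$ by submodularity, because $j$ acquires no new predecessors. If $d_j=s$, then $m_s(j)=0$. Telescoping therefore gives $c_j\ge\bar m_s(j)\ge m_s(j)$ whenever $j\in P_s$. In particular, $c_j\ge\bar m_t(j)=w_j$ for $j\in B$.

\emph{Sent packets.}
Let $\rho_j$ be the total weight removed from $j$ by capping, and let $\rho^{(s)}$ be the total weight removed in slot $s$. Put $\Gamma_s=f_s(U_s)-f_s(P_s)\ge0$, so that $\Gamma_t=0$.

By (ii) and (iii), the value of $f_{s+1}$ on the capped set $U_s$ is $f_s(U_s)-\Omega_s-\rho^{(s)}$. By (ii) and submodularity, its value on the packets of $P_s$ that remain unsent is at least $f_s(P_s)-\omega_s-m_s$. Adding the next arrivals to both sets cannot increase the difference, again by submodularity. Hence $\Gamma_{s+1}\le\Gamma_s+\omega_s+m_s-\Omega_s-\rho^{(s)}$, and
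\begin{equation}\label{eq:rho}
\sum_j\rho_j\le\sum_s(\omega_s+m_s-\Omega_s).
\end{equation}

\emph{Bounding $Z$.}
Set $\pi_s=\max(\sigma_s,\Omega_s)$ and $u_j=\max(\psi c_j,\rho_j)$. Let $j$ be available at $s\ge t$. If $j\in P_s$, then $w_j\le\sigma_s+\psi c_j$. Otherwise $j$ was sent earlier, and $w_j\le\Omega_s+\rho_j$. In both cases $w_j\le\pi_s+u_j$. Since also $u_j\ge\psi w_j$ for $j\in B$,
\[
w(Z)+\psi\,w(B\setminus Z)\le\sum_s\pi_s+\sum_ju_j .
\]

\emph{Summing the values.}
We always have $u_j\le\psi c_j+\rho_j$. Suppose that $p$ is sent in case~1 at slot $s$. Then $\psi c_p\ge\psi m_s$ and $\rho_p\ge w_p-\Omega_s>\psi m_s$, so $u_p\le\psi c_p+\rho_p-\psi m_s$. By~\eqref{eq:c} and~\eqref{eq:rho},
\[
\sum_s\pi_s+\sum_ju_j\le\sum_s\Bigl(\pi_s-\Omega_s+\phi(\omega_s+m_s)-\psi m_s\cdot\mathbf 1[\text{case 1 at }s]\Bigr).
\]
In case~3, the summand is $0$. In case~2, it equals $\phi w_p$. In case~1, we have $\omega_s\le\Omega_s<\sigma_s$, so it is at most
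\[
\sigma_s+\psi\omega_s+m_s\le\phi(\sigma_s+\psi m_s)=\phi w_p .
\]
The total is at most $\phi F$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:repair}}\label{app:repair}

\begin{proof}
Write $x_g$ for the cost of a hedge $g$. Let $\gamma(g)$ be the gain of its rejected packet if $g$ is a swap, and $0$ otherwise. We first show that in every run of \Repair,
\begin{equation}\label{eq:run}
\ALG\ \ge\ W+G+\sum_{g\text{ started and executed}}\Bigl((1-2\eta)v_g\cdot\mathbf 1[g\text{ has a grant}]-x_g-\gamma(g)\Bigr).
\end{equation}
Let $A$ be the set of started and executed advances whose stake has its home at or after $t$. Before slot $t$, each started and executed hedge changes the weight sent by at least $-x_g$. For $g\in A$, the change is $v_g-x_g$.

From slot $t$ on, compare each slot $s$ with its level $\ell_s$. A packet $p$ that is missing from a stack costs at most $\gamma_p$, because the packet below it can be sent instead. These losses add up when several packets are missing. Thus the rejected packet of a swap costs at most $\gamma(g)$, and a packet granted to an advance costs at most $\eta v_g$.

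For $g\in A$, the missing stake costs at most $v_g$, and at most $\eta v_g$ if a granted packet replaces it. This replacement has not been sent before $t$. Indeed, by Lemma~\ref{lem:exchange}(a), a rejected packet available at the home of the stake weighs at most $x_g\le(1-2\eta)v_g$, so it is not suitable.

Finally, the stake of an executed swap is unsent, since any hedge that sends it shares a slot with the swap. In a slot $s$ granted to the swap, we send weight $v_g$ in place of a contribution that we counted as at most $\ell_s\le\eta v_g$. Adding these terms proves~\eqref{eq:run}.

We now take expectations. If every good hedge that fired were executed and had a grant, the good hedges would contribute $(1-2\eta)V\ge V-2\eta\kappa W$ through the first term of the sum. It remains to bound four losses.

\emph{Costs of complete hedges.}
These hedges have distinct owners in $N$ and satisfy $x_g\le\kappa v_g$. Their expected total cost is therefore at most $\kappa^2W$. A rejected packet is used only by swaps from at most two classes, hence by $O(K)$ swaps. The expected sum of the terms $\gamma(g)$ is thus $O(K\kappa)G$.

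\emph{Incomplete hedges without a witness.}
An incomplete started hedge has $x_g\le(1-2\eta)v_g$. Its term in~\eqref{eq:run} is nonnegative if it has a grant, and at least $-v_g$ otherwise. Suppose that it has no witness, and let $s$ be the home of its stake. Then either $\delta_s>\eta v_g$, or $X$ sends in $s$ a free packet of gain more than $\eta v_g$. The stakes of such hedges have total weight at most $K(\Delta+G)$. By~\eqref{eq:stake}, the expected loss is $O(K^3\kappa)\Lambda$.

\emph{Fired hedges with a witness but no grant.}
For such a hedge $g$, the witness was granted to a higher-ranked hedge $g'$, so $v_{g'}\ge v_g$. The grants to higher-ranked hedges depend only on which of those hedges fired. They are therefore independent of whether $g$ fired.

Hedges with the same witness have the same stake, so each item is the witness of $O(K^2)$ hedges. A hedge $g'$ receives at most one item, and only if it fires. The expected sum of $v_g$ over the hedges in question is thus at most
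\[
\sum_g\sum_{g'}\kappa\,v_{g'}\Pr[g'\text{ is granted the witness of }g]
\ \le\ O(K^2\kappa)\sum_{g'\text{ started}}\kappa\,v_{g'}\ =\ O(K^4\kappa^2)W .
\]

\emph{Good hedges that fire but are not executed.}
A good hedge $g$ has size $v_g$. If it is not executed, it shares a resource with a fired hedge $g'$ of at least that size. By~\eqref{eq:load}, only $O(K^2)$ such hedges $g'$ have size at most $v_g/\kappa^2$. They cause an expected loss of $O(K^2\kappa^2)W$ in total.

Suppose instead that $g'$ has size more than $v_g/\kappa^2$. Every packet that $g'$ sends weighs more than $v_g$, so the shared resource is a slot. This slot is before $t$, because $g$ is complete. Hence $g'$ is started and $v_{g'}>v_g$. For a fixed $g'$, summing~\eqref{eq:load} over the classes shows that these hedges $g$ have total size $O(K)v_{g'}$. Each pair fires with probability at most $\kappa^2$. By~\eqref{eq:stake}, the expected loss is $O(K^3\kappa^2)W$.

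Since $\kappa\le\eta^7$, the four losses sum to $O(\eta\kappa)W+O(\eta^4)\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

We first show that little is lost by allowing swaps only in selected slots.

\begin{lemma}\label{lem:unselected}
Let $I$ be the set of slots before $t$ that are contested but not selected. Then $a(I)\le2K\Delta$.
\end{lemma}
\begin{proof}
The quantity $w(Q_s)-\Phi_s$ starts at $0$ and never decreases. At each $s\in I$, it increases by more than $\eta a_s$. Hence $\eta\,a(I)\le w(Q_{t-1})-f_t(Q_{t-1})$.

The right-hand side is at most the weight of the packets of $Q_{t-1}$ that $X$ does not send at or after $t$. Those that $X$ never sends weigh at most $w(N\setminus X)$. If $X$ sends $j\in Q_{t-1}$ in a slot $s<t$, then $\delta_s=a_s\ge(1-\kappa)w_j$ by Lemma~\ref{lem:exchange}(a). The total is at most $2\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
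Let $N'$ be the set of packets of $N$ at whose homes $X$ sends a free packet. Then $w(N\setminus N')\le\Delta$.

For $j\in N'$, define a path of slots $s_0,s_1,\dots,s_k$ as follows. Start at the home $s_0$ of $j$. As long as $o_{s_i}$ belongs to $N$ and is sent by $X$, let $s_{i+1}$ be the slot in which $X$ sends it. This successor map is injective, and no starting slot has a predecessor. The paths are therefore simple and pairwise disjoint. For $i\ge1$ we have $z_{s_i}=0$, so $\delta_{s_i}=b_{s_i}$. Put
\[
\Delta_j=\sum_{i=0}^k\delta_{s_i}+b_{s_k}.
\]
If $b_{s_k}>0$, then $o_{s_k}\in N\setminus X$. Hence $\sum_{j\in N'}\Delta_j\le\Delta$.

Let $e_j=(1-2\eta)\kappa w_j-\Delta_j$, and call $j$ \emph{critical} if $e_j>0$. Then
\begin{equation}\label{eq:critical}
(1-2\eta)\kappa W\ \le\ \Delta+\kappa\Delta+\sum_{j\text{ critical}}e_j .
\end{equation}
A critical packet has $k\ge1$, $z_{s_0}>(1-\kappa)w_j$, and $b_{s_i}<\kappa w_j$ for all $i\ge1$.

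We will discard critical packets of total weight $O(\eta)W+O(K)\Lambda$. We will show that every remaining critical packet $j$ owns a good hedge $g$ with $2q_gv_g\ge e_j$. Since $e_j\le\kappa w_j$ and $K\kappa\le\eta^4$, the lemma then follows from~\eqref{eq:critical}.

\emph{Step 1: each path supplies a candidate.}
We find a hedge for $j$, not necessarily a chosen one, whose probability $q$ satisfies $2qw_j\ge e_j$.

\textbf{Case 1: $s_0<t$.}
The free packet that $X$ sends in $s_0$ is rejected, so $s_0$ is contested. Discard $j$ if $s_0$ is not selected. By Lemma~\ref{lem:unselected}, this discards weight at most $2K\Delta$. Otherwise, the candidate is the swap with this rejected packet. It has $2qw_j=\kappa w_j-\delta_{s_0}\ge e_j$.

\textbf{Case 2: $s_0\ge t$.}
Here $j\in B$. If $s_1<t$, then $a_{s_1}<\kappa w_j$, and Lemma~\ref{lem:exchange}(b) shows that $o_{s_1}$ exists and expires before $s_0$. In that situation $s_2<s_0$ whenever $s_2$ exists.

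Discard $j$ if $s_1\ge t$, or if $s_1<t\le s_2$. In both situations, $j$ is available at a slot $s\ge t$ of its own path with $b_s<\kappa w_j$. The discarded packets thus form a movable set and weigh at most $\mu$. For the remaining packets we choose as follows.
\begin{enumerate}
\item[(a)] If $k=1$, then $\Delta_j\ge2a_{s_1}$. Take the single advance to $s_1$.
\item[(b)] If $k\ge2$, then $\Delta_j\ge a_{s_1}+a_{s_2}$. If moreover $a_{s_1}<\kappa^2w_j$ or $a_{s_2}>(1-2\eta)a_{s_1}$, take the single advance to $s_1$.
\item[(c)] Otherwise, take the single advance to $s_2$ if $s_2\ge r_j$, and the double advance through $s_1$ and $s_2$ if $s_2<r_j$.
\end{enumerate}
In each sub-case the cost satisfies $2x\le\Delta_j+2\eta\kappa w_j$. Hence $\kappa w_j-2x\ge e_j>0$, so the candidate is a valid advance with $2qw_j\ge e_j$.

\emph{Step 2: the chosen hedge is usually no more expensive.}
Discard $j$ if, when $j$ was considered, a resource borrowed by its candidate was already used by $K$ hedges of its class. The owners of these hedges were released no later than $j$, so they belong to $N$. Each weighs more than $w_j/2$. Different candidates borrow different resources, and each hedge has at most four resources. This step therefore discards weight at most $8W/K$.

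Every remaining packet $j$ owns a chosen hedge $g$ whose cost is at most that of its candidate. No packet admits both a swap and an advance, so $2q_gw_j\ge e_j$.

\emph{Step 3: the chosen hedge is usually good.}
In Case~1, the hedge $g$ is a complete swap. Lemma~\ref{lem:exchange}(a) gives $a_{s_1}>(1-\kappa)w_j>b_{s_1}$, which forces $s_1\ge t$ and $b_{s_1}=0$. Thus $s_1$ is a witness unless $\ell_{s_1}-b_{s_1}>\eta w_j$. We discard these exceptions, which weigh at most $KG$.

In Case~2, discard $j$ if $g$ is not complete. Then $g$ sends $j$ in a slot $s\ge t$ with $b_s\le a_s\le\kappa w_j$. Keeping only the heaviest such packet for each slot gives a movable set. By~\eqref{eq:load}, all such packets for one slot together weigh at most $4(K+1)$ times the heaviest. Hence we discard weight $O(K)\mu$.

If $g$ is complete, the free packet that $X$ sends in $s_0$ is a witness unless its gain exceeds $\eta w_j$. These last exceptions weigh at most $KG$.

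All remaining critical packets own good hedges, for which $v_g=w_j$. The total discarded weight is $O(\eta)W+O(K)\Lambda$, as required.
\end{proof}

\section{Missing proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x=\sqrt\varepsilon$, and write packets as triples $(r,d,w)$. The prediction is $\pJ=\{(1,1,x),(1,2,1)\}$. Let $q$ be the probability that the algorithm sends the heavy packet in slot $1$ when both packets arrive.

On the input $\pJ$, the optimum is $1+x$ and the expected weight sent is at most $1+x-qx$. Consistency therefore implies
\[
q\le\frac{\varepsilon(1+x)}{x(1+\varepsilon)}=\frac{x(1+x)}{1+\varepsilon}.
\]
The input $\J=\pJ\cup\{(2,2,1)\}$ looks the same in slot $1$, and its optimum is $2$. On this input, the expected weight sent is at most
\[
1+x+q(1-x)\le\frac{(1+x)^2}{1+\varepsilon}.
\]
Hence $\beta\ge2(1+\varepsilon)/(1+\sqrt\varepsilon)^2$.
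\end{proof}

\end{document}
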